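# Exact Sum-Rate Capacity Near Regular Interference Networks with Strictly Less-Noisy Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani showed that successive decoding achieves the sum-rate capacity of interference networks whose receivers form a less-noisy sequence. His hypotheses are fragile: among $K$-user interference channels with binary inputs and outputs, $K\ge3$, they hold only on a set of measure zero. We show that the conclusion is stable. Suppose that a finite-alphabet network satisfies the less-noisy inequalities with a factor smaller than one. Suppose also that it is regular: its transition probabilities are positive, each receiver can identify the distribution of its own signals, and each receiver is connected to all or none of the messages of each transmitter. Then successive decoding achieves the exact sum-rate capacity of every sufficiently close network. The perturbation may destroy the less-noisy ordering and may create any new links. The theorem also covers weighted sum-rates and branching arrangements of receivers. For two-user interference channels we obtain an explicit criterion for the optimality of treating interference as noise. An example shows that strictness cannot be omitted.**

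# I. INTRODUCTION

In an interference network, several transmitters share a memoryless channel to several receivers. Each transmitter knows some of the messages and each receiver demands some of them. The sum-rate capacity is known only in special regimes. For the two-user Gaussian channel, these include the noisy-interference regime [4]–[6]. For discrete two-user channels, outer bounds and capacity results for particular classes appear in [7], [8], while [9] shows that two-letter coding can outperform the Han–Kobayashi region. For networks of any size and with arbitrary message sets, Farsani [1, Theorem 7] proved that successive decoding is sum-rate optimal when the receivers form a less-noisy sequence. The $K$-user interference channel is treated in the same way in [2].

*Less-noisy networks:* For a channel $G$ and input distributions $P,Q$, write $d_G(P,Q)=D(PG\|QG)$. We compare two channels through inequalities of the form

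$$d_G(P,Q)\le\eta\, d_{G'}(P,Q).\tag{1}$$

Inequality (1) with $\eta=1$, for all $P,Q$, is equivalent to $G'$ being less noisy than $G$ [10]. The hypotheses of [1] are inequalities of this kind in which some inputs are held fixed.

These hypotheses can be destroyed by an arbitrarily small change of the channel, for two reasons. First, (1) forces $G$ to confuse any two input distributions that $G'$ confuses. This is an algebraic constraint when the output alphabet is smaller than the joint input alphabet. Second, a receiver in [1, Theorem 7] may leave a weaker receiver's message undecoded only if the corresponding links are exactly absent.

The closest stability result is due to Qu, Fan, Chen, Wang and Dong [3]. They prove that treating interference as noise is sum-rate optimal in an explicit neighborhood of every *interference-free* $K$-user channel whose links are strictly positive and have full row rank. In that setting all interference is small and none is decoded.

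Our main result, Theorem 2, has two parts. Part A contains [1, Theorem 7] for finite alphabets, with no additional assumption. It extends that theorem to weighted sum-rates and to branching arrangements of receivers. Part B is the principal contribution. It shows that, if the ordering is strict and the network is regular (Definitions 2 and 3), the same single-letter formula is the exact capacity on a full neighborhood of the network. The reference network may have interference of any strength allowed by the ordering, some of it decoded and some treated as noise. The references of [3] are the special case with no interference. Unlike [3], we do not compute the radius for general $K$. For two users, Theorem 1 gives an explicit criterion that needs no reference channel.

Our converses bound the gain from coding with memory by a difference of total correlations. We show that the effect of a perturbation on this difference is a small multiple of the total correlations themselves, uniformly in the blocklength. A strict ordering absorbs that effect, so no gap remains.

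Section II gives the model and four lemmas. Section III treats two-user channels. Subsection IV.A proves the main theorem, Subsection IV.B gives special cases, and Subsection IV.C shows that strictness is needed.

# II. PRELIMINARIES

All alphabets are finite and logarithms are natural. Distributions are row vectors and channels are stochastic matrices. We write $\|\cdot\|$ for the $\ell_1$ norm and $\|\cdot\|_\infty$ for the largest absolute entry, and we put $0\cdot\infty=0$. The arguments $P,Q$ of $d_G$ are usually omitted.

The channel $G\otimes G'$ feeds one input to both $G$ and $G'$, with conditionally independent outputs. An empty product is a constant channel. The channel $G^{[\pi]}$ shows the output of $G$ with probability $\pi$ and an erasure otherwise, so $d_{G^{[\pi]}}=\pi d_G$.

A network has an input $X=(X_i)_i\in\mathcal X$ and $K$ receivers with marginal channels $W=(W_1,\dots,W_K)$. The messages $M=(M_m)_{m\in\mathbb M}$ are independent and uniform. Transmitter $i$ knows those indexed by $\mathbb M_{X_i}$, and receiver $j$ demands those indexed by $\mathbb M_{Y_j}$. Each of these two families covers $\mathbb M$. Encoders are deterministic, and achievability refers to vanishing average error probability.

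For $S\subseteq\mathbb M$, let $\mathbb X_S$ be the collection of inputs $X_i$ with $\mathbb M_{X_i}\subseteq S$. A pair $(P,Q)$ of distributions on $\mathcal X$ is *$S$-pinned* if $\mathbb X_S$ has one and the same constant value under both.

***Definition 1:*** *Fix a code of length $n$. An observation $Z$ is a sequence $Z^n$ whose letters are conditionally independent given $M$. Its total correlation given $S\subseteq\mathbb M$ is*

$$T(Z|S)=\sum_{t=1}^nH(Z_t|M_S)-H(Z^n|M_S)=\sum_{t=1}^nI(Z^{t-1};Z_t|M_S).$$

*The $S$-average of $Z$ is the observation $\bar Z$ with $P_{\bar Z_t|M}=P_{Z_t|M_S}$.*

A channel $G$ on $\mathcal X$, possibly depending on $t$, defines an observation when applied to each $X_t$. We denote that observation by $G$ too. We write $ZN$ for the result of passing each letter of $Z$ through a channel $N$. The following facts are immediate.

- **(T1)** If the law of $Z^n$ given $M$ depends only on $M_\Omega$, then $T(Z|S)=T(Z|S\cap\Omega)$. Also, $T(Z|\mathbb M)=0$ for every observation.
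- **(T2)** Total correlation given $S$ is additive over observations that are independent given $M_S$.

For disjoint sets $B,S\subseteq\mathbb M$ we also have

$$I(M_B;Z^n|M_S)=\sum_tI(M_B;Z_t|M_S)+T(Z|S\cup B)-T(Z|S).\tag{2}$$

The first lemma is a form of the known tensorization of the less-noisy order; compare [10], [11] and the proof of [1, Theorem 5].

***Lemma 1)*** *Let $Y,Z$ be observations and $\eta\in[0,1]$. Suppose that $D(P_{Z_t}\|Q_{Z_t})\le\eta D(P_{Y_t}\|Q_{Y_t})$ for every $t$ and all laws $P,Q$ of $M$ under which $M_S$ has the same constant value. Then $T(Z|S)\le\eta T(Y|S)$.*

*Proof of Lemma 1)* Take $Y^n$ and $Z^n$ conditionally independent given $M$, and put $U_t=(Y^{t-1},Z_{t+1}^n)$. By the Csiszár–Körner identity [12],

$$\xi:=\sum_tI(Z_{t+1}^n;Y_t|Y^{t-1},M_S)=\sum_tI(Y^{t-1};Z_t|Z_{t+1}^n,M_S).$$

Therefore

$$\sum_tI(U_t;Y_t|M_S)=T(Y|S)+\xi,\qquad\sum_tI(U_t;Z_t|M_S)=T(Z|S)+\xi.\tag{3}$$

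The chain $U_t\to M\to(Y_t,Z_t)$ is Markov. Applying the hypothesis to $P_{M|M_S,U_t}$ and $P_{M|M_S}$ and averaging gives $T(Z|S)+\xi\le\eta(T(Y|S)+\xi)$. Since $\xi\ge0$ and $\eta\le1$, the claim follows. ■

For observations defined by channels on $\mathcal X$, it suffices to verify (1) on $S$-pinned pairs. In particular, letterwise processing never increases $T$.

The next lemma is our main tool. After a little smoothing, it lets us replace interfering codewords by memoryless noise, and conversely. Such a replacement appears in [13], and smoothing is used in converses in [14]. The bounds of [13] have a square-root error. Here the error must be *linear* in the total correlation.

***Lemma 2)*** *Let $S\subseteq S'$, let $\bar Z$ be the $S'$-average of an observation $Z$, and let $N$ be a channel with all entries at least $\nu>0$. Then*

$$T(\bar ZN|S)\le T(Z|S)+2\nu^{-3}T(Z|S'),\tag{4}$$

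$$T(ZN|S)\le T(\bar Z|S)+2\nu^{-3}T(Z|S').\tag{5}$$

*Proof of Lemma 2)* We first show that all distributions $p,p',q$ satisfy

$$D(p'N\|qN)\le D(p\|q)+\nu^{-3}\|p-p'\|^2.\tag{6}$$

If $\|p-p'\|\le\nu$, define $N'(\cdot|z)=N(\cdot|z)+(p'-p)N$. This is a channel, and the $\chi^2$ bound gives $D(N'(\cdot|z)\|N(\cdot|z))\le\|p-p'\|^2/\nu$. Otherwise, let every row of $N'$ equal $p'N$. The same divergence is then at most $\log(1/\nu)\le\nu^{-3}\|p-p'\|^2$. In both cases $pN'=p'N$. Data processing applied to the joint laws $p(z)N'(y|z)$ and $q(z)N(y|z)$ proves (6).

Take $Z^n$ and $\bar Z^n$ conditionally independent given $M$. Define

$$U_t=(Z^{t-1},(\bar ZN)_{t+1}^n)\ \text{ for (4)},\qquad U_t=((ZN)^{t-1},\bar Z_{t+1}^n)\ \text{ for (5)}.$$

Let $p_t$ and $\bar p_t$ be the laws of $Z_t$ and $\bar Z_t$ given $(M_S,U_t)$. Given $M_S$ alone, these letters have a common law $q_t$. By (3), in the respective cases,

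$$\begin{aligned}T(\bar ZN|S)-T(Z|S)&=\textstyle\sum_t\mathbb E\,[D(\bar p_tN\|q_tN)-D(p_t\|q_t)],\\T(ZN|S)-T(\bar Z|S)&=\textstyle\sum_t\mathbb E\,[D(p_tN\|q_tN)-D(\bar p_t\|q_t)].\end{aligned}$$

By (6), each right side is at most $\nu^{-3}\sum_t\mathbb E\|p_t-\bar p_t\|^2$. Now

$$p_t-\bar p_t=\mathbb E\big[P_{Z_t|M_{S'},U_t}-P_{Z_t|M_{S'}}\,\big|\,M_S,U_t\big].$$

The inequalities of Jensen and Pinsker give

$$\mathbb E\|p_t-\bar p_t\|^2\le2I(U_t;Z_t|M_{S'})\le2I(Z^{t-1};Z_t|M_{S'}).$$

The last step uses data processing and the independence of $\bar Z^n$ and $Z^n$ given $M_{S'}$. Summing over $t$ completes the proof. ■

The third lemma follows from the usual proof of Shearer's inequality [15].

***Lemma 3)*** *For channels $G,G'$ and $\pi\in[0,1]$,*

$$T(G\otimes G'^{[\pi]}|S)\le(1-\pi)T(G|S)+\pi T(G\otimes G'|S).$$

*Proof of Lemma 3)* Let $Y^n,Z^n$ be the outputs of $G,G'$, and let $J$ be the random set of unerased times. The left side equals

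$$T(G|S)+\pi\sum_tH(Z_t|Y_t,M_S)-H(Z_J|Y^n,M_S,J).$$

By the chain rule, and since conditioning reduces entropy, the last entropy is at least $\pi\sum_tH(Z_t|Z^{t-1},Y^n,M_S)=\pi H(Z^n|Y^n,M_S)$. Substitution gives the right side. ■

Finally, we need some single-letter estimates. On any alphabet let $N_s=sI+(1-s)N_0$, where every row of $N_0$ is uniform. We allow $s>1$. Then $N_sN_{s'}=N_{ss'}$ and $(p-q)N_s=s(p-q)$. For $s\in[0,1]$, convexity gives $d_{GN_s}\le s\,d_G$. Let $\Pi_\theta$ be the channel on $\mathcal X$ that passes each input $X_i$ separately through $N_\theta$. Taylor's formula gives, with $0/0=0$,

$$D(p\|q)=\int_0^1(1-u)\sum_y\frac{(p(y)-q(y))^2}{(1-u)q(y)+up(y)}\,du.\tag{7}$$

***Lemma 4)*** *Fix the alphabets and $w>0$. There are positive constants $C$ and $c_\theta$ such that the following hold for all $P,Q$ and all channels $G,G'$ with entries at least $w$.*

*a) $|d_G-d_{G'}|\le C\|G-G'\|_\infty\|P-Q\|^2$.*

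*b) $c_\theta\|P-Q\|^2\le d_{G\otimes\Pi_\theta}-d_G\le C\theta\|P-Q\|^2$ for $0<\theta\le1/2$.*

*c) $|d_{GN}-d_G|\le C\|N-I\|_\infty\,d_G$ for every real matrix $N$ with unit row sums that is close enough to $I$.*

*Proof of Lemma 4)* For a), use (7). The denominators are at least $w$ and change by at most $\|G-G'\|_\infty$. Each entry of $(P-Q)G$ has modulus at most $\|P-Q\|$ and changes by at most $\|G-G'\|_\infty\|P-Q\|$.

The same reasoning bounds the left side of c) by a constant times $\|N-I\|_\infty\|(P-Q)G\|^2$. Pinsker's inequality then gives c).

The upper bound in b) follows from a), with a smaller $w$, applied to $G\otimes\Pi_\theta$ and $G\otimes\Pi_0$. For the lower bound, let $P^y,Q^y$ be the posterior laws of the input given the output $y$ of $G$. By the chain rule,

$$d_{G\otimes\Pi_\theta}-d_G=\sum_y(PG)(y)\,d_{\Pi_\theta}(P^y,Q^y).$$

The matrix $\Pi_\theta$ is invertible, so Pinsker's inequality bounds each divergence below by a positive multiple of $\|P^y-Q^y\|^2$. We recover $P$ from $P^y$ by dividing by $G(y|\cdot)\in[w,1]$ and normalizing. Hence $\|P-Q\|\le(2/w)\|P^y-Q^y\|$, which proves the bound. ■

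# III. Interference Channels with Two Receivers

We begin with the two-user interference channel, for which the method gives explicit constants. Transmitter $j$ sends $M_j$ to receiver $j$, and $k$ denotes the index other than $j$. For a law $p$ of $X_k$, let $W_j^p$ be the channel from $X_j$ to $Y_j$ obtained by averaging over $X_k\sim p$. Let $W_{k,x_k}$ be the cross channel from $X_j$ to $Y_k$ when $X_k=x_k$.

***Theorem 1)*** *Suppose that, for $j=1,2$, the numbers $\rho_j\in(0,1]$ and $\gamma_j\ge0$ satisfy*

$$W_j(y|x_j,x_k)\ge\rho_jW_j(y|x_j,x_k'),\qquad d_{W_{k,x_k}}\le\gamma_j\,d_{W_j^p}\tag{8}$$

*for all $y,x_j,x_k,x_k',p$ and all pairs of laws of $X_j$. If*

$$\sqrt{\gamma_1/\rho_1}+\sqrt{\gamma_2/\rho_2}\le1,\tag{9}$$

*then the sum-rate capacity is $\max_{P_{X_1}P_{X_2}}\,[I(X_1;Y_1)+I(X_2;Y_2)]$.*

*Proof of Theorem 1)* Treating interference as noise achieves this value. For the converse, fix a code.

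If $\gamma_2=0$, then $W_1$ does not depend on $x_2$, and $\gamma_1\le1$. Thus $T(W_1|\{1\})=0$, and Lemma 1 with (T1) gives $T(W_2|\{2\})\le T(W_1|\emptyset)$. Fano's inequality and (2) finish this case. The case $\gamma_1=0$ is symmetric.

Otherwise choose $s_j\ge\sqrt{\gamma_j/\rho_j}$ with $s_1+s_2=1$, and put $\alpha_j=s_j\rho_j$. At time $t$ let $\hat W_j=W_j^p$, where $p$ is the law of $X_{k,t}$ under the code. By (8), $\alpha_j\hat W_j\le s_jW_j$ entrywise. We may therefore give receiver $j$ an additional binary flag, according to

$$W_j'(y,1|x)=\alpha_j\hat W_j(y|x_j),\qquad W_j'(y,0|x)=W_j(y|x)-\alpha_j\hat W_j(y|x_j).$$

By the choice of $p$, the flag at time $t$ is independent of $(M_j,Y_{j,t})$. Fano's inequality and (2) give

$$nR_j\le\sum_tI(X_{j,t};Y_{j,t})+T(W_j'|\{j\})-T(W_j'|\emptyset)+o(n).\tag{10}$$

Consider a pair of input laws with $x_k$ fixed, and apply (7) to $W_k'$. Outputs with flag 1 contribute nothing. For outputs with flag 0, the numerators are those of $W_k$, and the denominators are at least $1-s_k=s_j$ times those of $W_k$. Hence

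$$d_{W_k'}\le\frac{d_{W_k}}{s_j}\le\frac{\gamma_j}{s_j}\,d_{\hat W_j}\le\alpha_j\,d_{\hat W_j}=d_{\hat W_j^{[\alpha_j]}}.$$

The observation $\hat W_j^{[\alpha_j]}$ depends only on $M_j$. It is obtained from $W_j'$ by erasing the outputs with flag 0. Lemma 1 and (T1) yield

$$T(W_k'|\{k\})\le T(\hat W_j^{[\alpha_j]}|\emptyset)\le T(W_j'|\emptyset).$$

Adding (10) over $j=1,2$ completes the proof. ■

***Remarks 1:***

1. With $\gamma_2=0$ and $\rho_1=1$, condition (9) is the less-noisy condition for one-sided channels in [1, Example 1]. In general it has the shape of the Gaussian noisy-interference condition of [4]–[6].
2. The flag is the erasure genie of [3]. There it is built once, from a maximizing input, and a separate perturbation argument shows that the resulting bound is tight. Building it from the code's own marginal at each time removes the need for that argument.

***Example 1:*** Let all symbols be $\pm1$, and let $W_j(y|x)=\frac12\big(1+y(x_j+h_jx_k)/10\big)$ with $0\le h_j\le1$. By (7), we may take $\gamma_j=h_k^2/(1-(1+h_k)^2/100)$ and $\rho_j=(9-h_j)/(9+h_j)$. For $(h_1,h_2)=(0.2,0.7)$, the left side of (9) is below $0.95$.

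# IV. General Multi-Receiver Networks

## IV.A) Sum-rate capacity near an ordered network

As in [1], we assign each message to the last receiver that demands it:

$$B_j=\mathbb M_{Y_j}\setminus\bigcup_{l>j}\mathbb M_{Y_l}.$$

The symbols $B_{<j}$, $B_{>j}$ and $B_{\ge j}$ denote the corresponding unions. For positive weights $\mu=(\mu_1,\dots,\mu_K)$, let $\mathcal C_\mu(W)$ be the supremum of $\sum_j\mu_j\sum_{m\in B_j}R_m$ over achievable rates. Unit weights give the sum-rate capacity.

Fix a reference network $W^0$. Fix also sets $\Omega_j\supseteq\mathbb M_{Y_j}$ such that $W_j^0$ depends only on the inputs $\mathbb X_{\Omega_j}$. The messages connected to receiver $j$, in the sense of [1, Definition 2], are one choice, and $\Omega_j=\mathbb M$ is another. Put

$$\Omega_j^-=\Omega_j\cap B_{>j},\qquad\Omega_j^+=\Omega_j\cap B_{\ge j}=\Omega_j^-\cup B_j.$$

A *strategy* consists of independent finite random variables $(V_m)_{m\in\mathbb M}$ and maps $X_i=f_i(V_{\mathbb M_{X_i}})$. For any network $W$ with the same alphabets and message sets as $W^0$, define

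$$F_\mu(W)=\sup_{\text{strategies}}\ \sum_{j=1}^K\mu_j\,I(V_{B_j};Y_j|V_{\Omega_j^-}).\tag{11}$$

The outputs in (11) are generated by $W$, while the sets $\Omega_j$ remain those of the reference.

***Definition 2:*** *The network $W^0$ is $\mu$-ordered if there are sets $A_j\subseteq\{1,\dots,j-1\}$, numbers $\eta_j,\lambda\in[0,1]$, and a linear order on $\mathbb M$ that lists $B_K$ first and continues with $B_{K-1},\dots,B_1$, such that the following hold. Here $S_m$ is the set of messages preceding $m$.*

- **(C1)** *For each $j$, the sets $\Omega_i\setminus B_{\ge j}$, $i\in A_j$, are pairwise disjoint, and $\Omega_i^-\subseteq B_{\ge j}$ for $i\in A_j$.*
- **(C2)** *For each $j$, $d_{W_j^0}\le\eta_j\,d_{\bigotimes_{i\in A_j}W_i^0}$ on $B_{\ge j}$-pinned pairs.*
- **(C3)** *For each $i$, $\sum_{j:\,i\in A_j}\mu_j\eta_j\le\mu_i$.*
- **(C4)** *If $j<l$ and $m\in B_l\cap\Omega_j$, then $d_{W_l^0}\le\lambda\,d_{W_j^0}$ on $S_m$-pinned pairs.*

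*It is strictly $\mu$-ordered if, in addition, $\lambda<1$, all $\eta_j<1$, and all inequalities in (C3) are strict.*

A sequence of less-noisy receivers corresponds to $A_j=\{j-1\}$ for $j\ge2$. In that case (C1) holds automatically.

Given a strategy, fix the value of $V_{B_{>j}}$ and keep the law of $V_{B_{<j}}$. Give $V_{B_j}$ two arbitrary joint laws, independently of $V_{B_{<j}}$. We call the two resulting laws of $X$ a *signal pair of receiver $j$*.

***Definition 3:*** *The network $W^0$ is regular if the following hold.*

- **(R1)** *All entries of $W_1^0,\dots,W_K^0$ are positive.*
- **(R2)** *For all $i,j$, the set $\mathbb M_{X_i}$ is contained in $\Omega_j$ or is disjoint from it.*
- **(R3)** *There is $\kappa<\infty$ such that $\|P-Q\|\le\kappa\|(P-Q)W_j^0\|$ for every $j$ and every signal pair $(P,Q)$ of receiver $j$.*

Condition (R2) holds if all $\Omega_j=\mathbb M$. It also holds for the sets of connected messages when no message is shared by two transmitters. For interference channels, (R3) is a rank condition on the direct links; see Corollary 1.

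***Theorem 2)*** *Consider a finite-alphabet interference network $W^0$ of any size, with any message sets.*

*A. If $W^0$ is $\mu$-ordered, then $\mathcal C_\mu(W^0)=F_\mu(W^0)$.*

*B. If $W^0$ is strictly $\mu$-ordered and regular, there is $\varepsilon_0>0$ such that*

$$\mathcal C_{\mu'}(W)=F_{\mu'}(W)$$

*for every network $W$ with the same alphabets and message sets and every $\mu'$ satisfying $\max_j\|W_j-W_j^0\|_\infty\le\varepsilon_0$ and $\|\mu'-\mu\|_\infty\le\varepsilon_0$.*

*In both cases the capacity is achieved when receiver $j$ successively decodes the messages of $\Omega_j^+$ and treats all others as noise.*

*Proof of Theorem 2)* Put $\varepsilon=\max_j\|W_j-W_j^0\|_\infty$, so that $\varepsilon=0$ in Part A. The letter $C$ denotes constants that may change from line to line. They never depend on $W$, $\varepsilon$, the strategy, the code or its length. We require $\varepsilon$ to be small finitely many times.

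***Achievability.*** Fix a strategy. Generate an independent i.i.d. codebook for each message $m$ from the law of $V_m$, and let transmitter $i$ apply $f_i$ letter by letter. Receiver $j$ decodes $\Omega_j^+\supseteq\mathbb M_{Y_j}$ in the order of Definition 2. By the packing lemma [16], its decoding of $m$ succeeds if $R_m$ is less than

$$I_j(m):=I(V_m;Y_j|V_{S_m\cap\Omega_j}).$$

By the chain rule, $\sum_{m\in B_l}I_l(m)$ is the $l$-th mutual information in (11). It therefore suffices to show that

$$I_l(m)\le I_j(m)\qquad\text{for } j<l,\ m\in B_l\cap\Omega_j.\tag{12}$$

For $k\in\{j,l\}$, let $I_k^0$ be the value of $I_k(m)$ under $W^0$. Under $W^0$, the variables outside $\Omega_k$ are independent of $(V_{\Omega_k},Y_k)$. Hence

$$I_k^0=\mathbb E\,d_{W_k^0}(P,Q),\qquad P=P_{X|V_m,V_{S_m}},\quad Q=P_{X|V_{S_m}}.$$

Condition (C4) gives $I_l^0\le\lambda I_j^0$, which proves (12) in Part A.

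In Part B, put $\Delta=\mathbb E\|P-Q\|^2$. The pair of laws that defines $I_k(m)$ is obtained by averaging $(P,Q)$ over the independent variables $V_{S_m\setminus\Omega_k}$. Lemma 4a and Jensen's inequality thus give $|I_k(m)-I_k^0|\le C\varepsilon\Delta$. Moreover, $(P,Q)$ is a signal pair of receiver $l$. By (R3) and Pinsker's inequality, $\Delta\le2\kappa^2I_l^0\le2\kappa^2I_j^0$. Consequently

$$I_j(m)-I_l(m)\ge(1-\lambda-C\varepsilon)I_j^0\ge0$$

for small $\varepsilon$, uniformly over strategies.

***Reduction of the converse.*** Fix a code. At each time $t$, the messages and the $t$-th letters of the encoders form a strategy. Apply Fano's inequality to $M_{B_j}$ at receiver $j$, with side information $M_{\Omega_j^-}$, and use (2). With $\mu'=\mu$ in Part A, we obtain

$$n\sum_j\mu_j'\sum_{m\in B_j}R_m\le nF_{\mu'}(W)+\Xi+o(n),$$

where

$$\Xi=\sum_j\mu_j'\big[T(W_j|\Omega_j^+)-T(W_j|\Omega_j^-)\big].\tag{13}$$

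It remains to prove that $\Xi\le0$ for every code.

***Converse for Part A.*** By (C1), the observations $W_i^0$, $i\in A_j$, are independent given $M_{B_{\ge j}}$, and $\Omega_i\cap B_{\ge j}=\Omega_i^-$. Thus (T1), (T2), (C2) and Lemma 1 give

$$T(W_j^0|\Omega_j^+)=T(W_j^0|B_{\ge j})\le\eta_j\sum_{i\in A_j}T(W_i^0|\Omega_i^-).$$

Multiplying by $\mu_j$, summing, and using (C3) yields $\Xi\le0$.

***Converse for Part B.*** We proceed in four steps.

*Step 1: Auxiliary channels.* Choose $\eta_j'\in(\eta_j,1)$ and $\beta>0$ such that, for all $\mu'$ near $\mu$ and all $i$,

$$\sum_{j:\,i\in A_j}\mu_j'\eta_j'\le\mu_i'-\beta.\tag{14}$$

By (R1), (C2) and Lemma 4c, we can fix $a\in(0,1)$ so close to 1 that each $W_j^0N_{1/a}$ is a positive channel and

$$d_{W_j^0N_{1/a}}\le\eta_j'\,d_{\bigotimes_{i\in A_j}W_i^0N_{a^4}}\qquad\text{on } B_{\ge j}\text{-pinned pairs}.$$

By (R2), the inputs outside $\mathbb X_{\Omega_j}$ are independent of $M_{\Omega_j}$. Let $\hat W_j$ be the time-varying channel obtained by averaging $W_j$ over their joint law at each time. Then $\hat W_j$ is the $\Omega_j$-average of $W_j$, it depends only on $\mathbb X_{\Omega_j}$, and $\|\hat W_j-W_j^0\|_\infty\le\varepsilon$ at every time. Define

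$$G_j^{(r)}=\hat W_jN_{a^r}\quad(-1\le r\le4),\qquad\Gamma_j=\bigotimes_{i\in A_j}G_i^{(4)}.$$

For small $\varepsilon$, these channels and $W_jN_{1/a}$ have entries bounded below by a fixed $w>0$. Lemma 4a gives, at every time,

$$d_{G_j^{(-1)}}\le\eta_j'\,d_{\Gamma_j}+C_0\varepsilon\|P-Q\|^2\qquad\text{on } B_{\ge j}\text{-pinned pairs},\tag{15}$$

with a fixed constant $C_0$. We will measure all errors against

$$b=\sum_jb_j,\qquad b_j=T(G_j^{(1)}|B_{>j})=T(G_j^{(1)}|\Omega_j^-).$$

*Step 2: The quantity $b$ controls a noisy view of all inputs.* We claim that there are $\theta\in(0,1/2]$ and $C$, independent of $W$ and the code, such that for small $\varepsilon$ and every $j$,

$$T(\Gamma_j\otimes\Pi_\theta|B_{\ge j})\le Cb,\tag{16}$$

$$T(G_j^{(4)}\otimes\Pi_\theta|B_{>j})\le Cb.\tag{17}$$

Both bounds persist when $\theta$ is decreased, by Lemma 1. We use induction on $j$, assuming (17) for all smaller indices with some value of $\theta$.

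First we prove (16). For $j=1$ its left side is zero. Let $j\ge2$. For each $i\in A_j$, form a group from $G_i^{(4)}$ and the components of $\Pi_\theta$ whose transmitters know a message of $\Omega_i\setminus B_{\ge j}$. By (R2), this group depends only on $M_{\Omega_i}$. Put the remaining components of $\Pi_\theta$ in one further group. By (C1), the groups are disjoint and are independent given $M_{B_{\ge j}}$, so their total correlations add.

By (T1) and (C1), the total correlation of group $i$ given $B_{\ge j}$ equals that given $B_{>i}$. It is therefore bounded by (17) for the index $i$. The further group contributes at most $T(\Pi_\theta|B_{>j-1})$, which is bounded by (17) for the index $j-1$. This proves (16).

Next we prove (17). Let $\theta'>0$ be small. On $B_{\ge j}$-pinned pairs, Lemma 4b, data processing and (15) give

$$d_{G_j^{(1)}\otimes\Pi_{\theta'}}\le d_{\Gamma_j}+(C_0\varepsilon+C\theta')\|P-Q\|^2\le d_{\Gamma_j\otimes\Pi_\theta},$$

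provided that $C_0\varepsilon$ and $C\theta'$ are at most $c_\theta/2$. By Lemma 1 and (16),

$$T(G_j^{(1)}\otimes\Pi_{\theta'}|B_{\ge j})\le Cb.\tag{18}$$

In the rest of this step, a bar denotes the $B_{\ge j}$-average. Apply (4) to $G_j^{(1)}$ with $S=B_{>j}$, $S'=B_{\ge j}$ and $N=N_a$. Together with (18), this gives

$$T\big(\overline{G_j^{(2)}}\,\big|\,B_{>j}\big)\le b_j+C\,T(G_j^{(1)}|B_{\ge j})\le Cb.\tag{19}$$

Put $Z=G_j^{(3)}\otimes\Pi_{\theta'}$. Consider two laws of $M$ with the same constant value of $M_{B_{>j}}$. The laws they induce on $\bar Z$ and $\overline{G_j^{(2)}}$ at time $t$ are obtained by feeding a signal pair $(P,Q)$ of receiver $j$ into $Z$ and $G_j^{(2)}$. Indeed, averaging replaces $M_{B_{<j}}$ by an independent copy with its original law. By (R3),

$$\|P-Q\|\le\kappa\|(P-Q)\hat W_j\|+\kappa|\mathcal Y_j|\,\varepsilon\|P-Q\|.$$

For small $\varepsilon$, it follows that $\|P-Q\|\le2\kappa a^{-2}\|(P-Q)G_j^{(2)}\|$. Lemma 4b and Pinsker's inequality now give

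$$d_Z\le a\,d_{G_j^{(2)}}+C\theta'\|P-Q\|^2\le(a+C\theta')\,d_{G_j^{(2)}}\le d_{G_j^{(2)}},$$

if $\theta'$ is small enough. Neither requirement on $\theta'$ involves $\varepsilon$ or the code. Lemma 1 and (19) imply $T(\bar Z|B_{>j})\le Cb$. Also, $T(Z|B_{\ge j})\le Cb$ by (18) and letterwise processing.

Finally, apply (5) to $Z$ with the same $S,S'$. Take for $N$ the positive channel that applies $N_a$ to the first component and $N_{1/2}$ to each of the others. Since $ZN=G_j^{(4)}\otimes\Pi_{\theta'/2}$, we obtain (17) with $\theta'/2$ in place of $\theta$. This completes the induction. From now on, $\theta$ is fixed.

*Step 3: Removing the new links.* On $\Omega_j$-pinned pairs, $d_{W_j^0N_{1/a}}=0$. Lemma 4a, and Lemma 4b with a constant channel $G$, therefore give $d_{W_jN_{1/a}}\le C\varepsilon\,d_{\Pi_\theta}$ on these pairs.

Given $M_{\Omega_j}$, the components of $\Pi_\theta$ belonging to $\mathbb X_{\Omega_j}$ have zero total correlation. The other components are independent of them and of $M_{\Omega_j}$, by (R2). Hence $T(\Pi_\theta|\Omega_j)\le T(\Pi_\theta|\emptyset)$, and this is at most $Cb$ by (17) for the index $K$. Lemma 1 gives

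$$T(W_j|\Omega_j)\le T(W_jN_{1/a}|\Omega_j)\le C\varepsilon b.\tag{20}$$

Now use Lemma 2 with $S'=\Omega_j$ and $N=N_a$. Apply (4) to $W_j$ with $S=\Omega_j^-$, and apply (5) to $W_jN_{1/a}$ with $S=\Omega_j^+$. By (20) and (T1),

$$T(W_j|\Omega_j^-)\ge b_j-C\varepsilon b,\qquad T(W_j|\Omega_j^+)\le T(G_j^{(-1)}|B_{\ge j})+C\varepsilon b.\tag{21}$$

*Step 4: Restoring the ordering.* Put $\pi=C_0\varepsilon/(\eta_j'c_\theta)$, which is at most 1 for small $\varepsilon$. By Lemma 4b,

$$d_{\Gamma_j\otimes\Pi_\theta^{[\pi]}}=(1-\pi)d_{\Gamma_j}+\pi d_{\Gamma_j\otimes\Pi_\theta}\ge d_{\Gamma_j}+\pi c_\theta\|P-Q\|^2.$$

Thus (15) implies the exact comparison $d_{G_j^{(-1)}}\le\eta_j'\,d_{\Gamma_j\otimes\Pi_\theta^{[\pi]}}$ on $B_{\ge j}$-pinned pairs. Lemmas 1 and 3 and the bound (16) yield

$$T(G_j^{(-1)}|B_{\ge j})\le\eta_j'\,T(\Gamma_j|B_{\ge j})+C\varepsilon b\le\eta_j'\sum_{i\in A_j}b_i+C\varepsilon b.\tag{22}$$

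The last step uses $T(\Gamma_j|B_{\ge j})=\sum_{i\in A_j}T(G_i^{(4)}|\Omega_i^-)$, which follows from (C1) as in Part A, and then letterwise processing.

Substituting (21) and (22) into (13) and using (14), we conclude that

$$\Xi\le(C\varepsilon-\beta)\,b\le0$$

for small $\varepsilon$. The proof is complete. ■

***Remarks 2:***

1. *Part A contains [1, Theorem 7] for finite alphabets.* Let $\Omega_j$ be the connected messages, let $A_j=\{j-1\}$ for $j\ge2$, and let $\eta_j=\lambda=1$. The proof of that theorem shows that its hypotheses imply [1, (74)], which is (C2). Order each $B_l$ so that the nested sets in [1, (105)] are initial segments. If $m\in B_l$ is connected to receiver $j<l$, the segment associated with $j$ excludes $m$ and so precedes it. Thus [1, (106)] implies (C4). Condition (C3) holds for all $\mu_1\ge\dots\ge\mu_K$. For unit weights, (11) equals [1, (108)], since time-sharing does not increase a maximum and conditioning on unconnected messages has no effect.

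2. *Branching arrangements.* For unit weights, $A_K=\{1,\dots,K-1\}$ with all other $A_j$ empty gives the many-to-one channel of [1, (165)]. The choice $A_j=\{1\}$ for $j\ge2$ gives one-to-many channels with $\sum_{j\ge2}\eta_j\le1$. Part B applies to the strict and regular members of these families.

3. *The supremum in (11) is a maximum over bounded alphabets.* Treat the messages in their order. For $m\in B_l$, vary only the law of $V_m$, while preserving $P_{X|V_{B_{>l}}}$. Each entropy in (11) has the form $H(Y_j|V_S)$ with $S=\Omega_j^\pm$. If $m\in S$, it is linear in the law of $V_m$. If $m\in\Omega_j\setminus S$, then $S\subseteq B_{>l}$, so it is preserved. If $m\notin\Omega_j$, it is unaffected in Part A. In Part B it then depends on the law of $V_m$ only through the law of the inputs outside $\mathbb X_{\Omega_j}$, which is preserved. By the support lemma [16], it suffices to take $|\mathcal V_m|\le|\mathcal X|\prod_{m'\in B_{>l}}|\mathcal V_{m'}|+1$.

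## IV.B) Interference channels with many users

***Corollary 1)*** *Let $W^0$ be a $K$-user interference channel with positive transition probabilities, and let $0\le\eta<1$. Assume that, for every $j$, every $x_{j+1},\dots,x_K$ and every product law of $X_1,\dots,X_{j-1}$, the averaged channel from $X_j$ to $Y_j$ has linearly independent rows.*

*A. Suppose that $d_{W_j^0}\le\eta\,d_{W_{j-1}^0}$ for $j\ge2$ and all pairs of input laws. Then every channel close enough to $W^0$ has sum-rate capacity*

$$\max_{P_{X_1}\cdots P_{X_K}}\ \sum_{j=1}^KI(X_j;Y_j|X_{j+1},\dots,X_K).\tag{23}$$

*B. Suppose that each $W_j^0$ depends only on $x_1,\dots,x_j$, and that $d_{W_j^0}\le\eta\,d_{W_{j-1}^0}$ for $j\ge2$ and all pairs with $x_j,\dots,x_K$ fixed. Then every channel close enough to $W^0$ has sum-rate capacity*

$$\max_{P_{X_1}\cdots P_{X_K}}\ \sum_{j=1}^KI(X_j;Y_j).\tag{24}$$

*Proof of Corollary 1)* Each transmitter has one message, so (R2) holds and we may take $V_j=X_j$ in (11). The two laws in a signal pair of receiver $j$ are product laws that differ only in the factor of $X_j$. The rank assumption and compactness of the set of product laws give (R3). Take unit weights, $\eta_j=\lambda=\eta$, and $A_j=\{j-1\}$ for $j\ge2$. For Part A let $\Omega_j=\mathbb M$; then (C4) follows by iterating the hypothesis. For Part B let $\Omega_j=\{1,\dots,j\}$; then (C4) is vacuous. Theorem 2B applies in both cases. ■

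An interference-free reference satisfies the hypothesis of Part B with $\eta=0$, and the rank assumption becomes full row rank. This recovers the existence of the neighborhoods in [3]. Part B also gives neighborhoods of triangular networks whose cross links are not small. Almost every channel in such a neighborhood is fully connected.

***Example 2:*** Let $K\ge3$, let all inputs and outputs be $\pm1$, and let

$$W_j^0(y|x)=\tfrac12\Big(1+y\,g_j\sum_{i=1}^Kh_ix_i\Big),$$

where $g_1>\dots>g_K>0$, all $h_i\ne0$, and $g_1\sum_i|h_i|<1$. With equal $h_i$, every interferer is as strong as the desired signal. Since $W_j^0=W_{j-1}^0N_{g_j/g_{j-1}}$, Corollary 1A applies. Thus (23) is the sum-rate capacity on an open set of binary channels around $W^0$.

In contrast, [1, Theorem 7] and [2, Theorem 2] require $d_{W_K}\le d_{W_{K-1}}$ for each fixed $x_K$, under some labeling of the users. Every zero-sum vector annihilated by $W_{K-1}$ must then be annihilated by $W_K$. With binary outputs, this says that $W_K(1|\cdot,x_K)$ is an affine function of $W_{K-1}(1|\cdot,x_K)$ on $2^{K-1}\ge4$ points. Those theorems therefore cover only a Lebesgue-null set of binary channels.

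***Remark 3:*** In some cases the earlier hypotheses already hold on an open set. One example is a positive, strictly ordered, fully connected network in which every $W_j^0$ has full row rank on the entire joint input alphabet. Another is the two-user mixed regime of [1, Theorem 4]. Theorem 2B is needed when the perturbation breaks the ordering, as in Example 2, or creates undecoded links, as in Corollary 1B.

## IV.C) A Note on Strictness

The following example shows that "strictly" cannot be deleted from Theorem 2B. Let $X_1,X_2\in\{\pm1\}$ and

$$Y_1=X_1Z_1,\qquad Y_2=(X_1X_2Z_2,\ X_2Z_3),$$

where $Z_1,Z_2,Z_3$ are independent signs with means $u,v,w\in(0,1)$. Take $\Omega_1=\{1\}$ and $\Omega_2=\{1,2\}$. This channel is regular. For $v\le u$, it is ordered for unit weights with $\eta_2=v/u$. The ordering is strict when $v<u$.

***Proposition 1)*** *If $0<v-u\le vw^2(1-v^2)/2$, the sum-rate capacity of this channel is strictly larger than (24). Hence the formula of Theorem 2 fails arbitrarily close to the regular ordered channel with $v=u$.*

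*Proof of Proposition 1)* Let $\varphi(s)$ be $\log2$ minus the entropy of a sign with mean $s$. Then $\varphi'(s)=\operatorname{artanh}s$ and $\varphi(s)\ge s^2/2$, and $\varphi(s)\sim s^2/2$ as $s\to0$.

Let $r=\mathbb EX_1$. The product of the two components of $Y_2$ has mean $vwr$, so $H(Y_2)\le2\log2-\varphi(vwr)$. Therefore

$$I(X_1;Y_1)+I(X_2;Y_2)\le\varphi(u)+\varphi(w)+\varphi(vr)-\varphi(ur)-\varphi(vwr).$$

The hypothesis gives

$$\varphi(vr)-\varphi(ur)\le\frac{(v-u)vr^2}{1-v^2}\le\frac{(vwr)^2}{2}\le\varphi(vwr).$$

Thus (24) is at most $\varphi(u)+\varphi(w)$.

Now use blocks of length $k$. Let $X_1^k$ be uniform on the words whose product is 1, and let $X_2^k$ be uniform. Multiplying $X_1^k$ by i.i.d. signs of mean $s$ gives a vector of entropy $k\log2-\varphi(s^k)$. The output $Y_2$ is equivalent to $(X_1Z_2Z_3,X_2Z_3)$, and the second of these sequences is uniform and independent of the first. Hence

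$$I(X_1^k;Y_1^k)+I(X_2^k;Y_2^k)=k\big(\varphi(u)+\varphi(w)\big)+\varphi(v^k)-\varphi(u^k)-\varphi((vw)^k).$$

Since $v>\max(u,vw)$, the last three terms have a positive sum for large $k$. Coding over blocks and treating interference as noise achieves $1/k$ times the left side. ■

# CONCLUSION

For finite alphabets, successive decoding remains exactly sum-rate optimal throughout a neighborhood of every regular network with strictly less-noisy receivers. The same holds for weighted sum-rates and branching arrangements that satisfy Definition 2 strictly. For two-user channels, condition (9) gives an explicit two-sided extension of the one-sided less-noisy regime. Strictness cannot be omitted from the stability theorem. We have not determined how far regularity can be weakened, and we have not treated continuous alphabets or computed a radius for general networks.
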